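# The Sample Complexity of Replicable Realizable PAC Learning at Every Accuracy and Replicability Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case sample complexity of replicable realizable PAC learning of a finite class $\mathcal H$, for every error $\varepsilon<1/2$ and every replicability parameter $\rho<1$. For failure probability $\delta\le(1-\rho)/3$, it is
$$\Theta\left(\frac1\varepsilon\left(\frac{\log^2|\mathcal H|}{\log\frac1{1-\rho^2}}+\log\frac{|\mathcal H|}\delta\right)\right).$$
The tight rate was previously known when all three parameters are below small constants. Our bound shows that replicably beating a coin flip by any amount costs as much, up to a constant, as reaching error $1/100$. As $\rho\to1$ we also find the exact leading constant, both for general and for proper learners. The optimal general learner uses a majority of three hypotheses.

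## 1 Introduction

Two laboratories that train a classifier on separate samples from one population will usually obtain different classifiers. Impagliazzo, Lei, Pitassi and Sorrell [8] proposed to study algorithms that return identical classifiers when the laboratories share a random seed.

**Definition 1.1 ($\rho$-replicability [8]).** An algorithm $\mathcal A$ using $n$ examples is $\rho$-replicable on a distribution $\mathcal D$ if
$$\Pr_{S,S',r}[\mathcal A(S;r)=\mathcal A(S';r)]\ge1-\rho,$$
where $S,S'\sim\mathcal D^n$ and the seed $r$ are independent.

We study the price of this guarantee in binary classification. Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be finite. The error of a classifier $f$ is $\mathrm{er}_{\mathcal D}(f)=\Pr_{(x,y)\sim\mathcal D}[f(x)\ne y]$, and $\mathcal D$ is *realizable* if some $h^\star\in\mathcal H$ has error zero. We call $\mathcal A$ an *$(\varepsilon,\delta,\rho)$-learner* if, on every realizable $\mathcal D$, it is $\rho$-replicable and has error at most $\varepsilon$ with probability at least $1-\delta$. It is *proper* if its output always belongs to $\mathcal H$.

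Without replicability, $O(\log(|\mathcal H|/\delta)/\varepsilon)$ examples suffice. Larsen, Mathiasen, Pabbaraju and Svendsen [10] showed that replicable learners can need $\widetilde\Omega((\log|\mathcal H|)^{3/2}/\varepsilon)$ examples, provided $\varepsilon,\delta,\rho\le10^{-4}$. Zhang [15] raised this to $\Omega(\log^2|\mathcal H|/(\varepsilon\rho^2))$ for $\varepsilon\le1/16$ and $\delta,\rho\le10^{-3}$. For all $\varepsilon,\delta,\rho\in(0,1)$, Zhang also gave a proper learner [15, Theorem 3.1] with sample complexity
$$O\left(\frac{\log^2|\mathcal H|}{\varepsilon\rho^2}+\frac{\log(|\mathcal H|/\delta)}\varepsilon\right).\tag{1}$$

These lower bounds leave two ways to avoid the quadratic cost. One could ask only for a tiny advantage over random guessing. One could also ask only for a small probability of agreement. We show that the first saves nothing, and we determine exactly how much the second saves.

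### 1.1 Main Results

Our hard class $\mathcal H_m$ consists of the $m$ coordinate functions $h_i(x)=x_i$ on $\{\pm1\}^m$.

**Theorem 1.2 (Lower Bound).** Let $m$ exceed an absolute constant. For all $\varepsilon\in(0,1/2)$, $\rho\in(0,1)$ and $0<\delta\le(1-\rho)/3$, every $(\varepsilon,\delta,\rho)$-learner for $\mathcal H=\mathcal H_m$ needs
$$n=\Omega\left(\frac1\varepsilon\left(\frac{\log^2|\mathcal H|}{\log\frac1{1-\rho^2}}+\log\frac{|\mathcal H|}\delta\right)\right)$$
examples. The hidden constant is absolute.

For small parameters this recovers the rate in [15], which exceeds the one in [10]. It remains valid when the advantage $1/2-\varepsilon$ is $2^{-|\mathcal H|}$ or smaller. Combining earlier bounds with replicable boosting [8] does not give this, because boosting loses a polynomial in the inverse advantage. The bound is optimal throughout its range.

**Theorem 1.3 (Upper Bound).** For all $\varepsilon\in(0,1/2)$ and $\delta,\rho\in(0,1)$, every finite class has a proper $(\varepsilon,\delta,\rho)$-learner with
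$$n=O\left(\frac1\varepsilon\left(\frac{\log^2|\mathcal H|}{\log\frac1{1-\rho^2}}+\log\frac{|\mathcal H|}\delta\right)\right).$$

Between the linear and the quadratic sample size, even the constant in our lower bound is optimal. Let $N$ be the least $n$ such that every class of size at most $M$ has an $(\varepsilon,\delta,\rho)$-learner using $n$ examples. Define $N_{\rm prop}$ likewise for proper learners.

**Theorem 1.4 (Leading Constant).** Fix $\varepsilon\in(0,1/2)$ and write $s=\log\frac1{1-\rho}$. Let $M\to\infty$ and $s\to\infty$, with $s=o(\log M)$, $\delta\le(1-\rho)/3$ and $\log(1/\delta)=o(\log^2M/s)$. Then
$$N=(1+o(1))\frac{\log^2M}{2\pi^2\varepsilon\,s},\qquad N_{\rm prop}=(1+o(1))\frac{\log^2M}{16(\arcsin\sqrt\varepsilon)^2\,s}.$$

Thus the best agreement probability in this regime is $\exp(-(1+o(1))\log^2M/(2\pi^2\varepsilon n))$. Proper learners are strictly worse for every $\varepsilon<1/2$. Their overhead in examples tends to $\pi^2/8$ as $\varepsilon\to0$.

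Some relation between $\delta$ and $\rho$ is necessary, since a learner can spend its failure probability on a constant output. For fixed parameters we locate the transition.

**Proposition 1.5.** Fix $\varepsilon\in(0,1/2)$ and $\delta,\rho\in(0,1)$. Then $N=\Theta(\log^2M)$ if $\rho+\delta<1$, and $N=O(\log M)$ if $\rho+\delta>1$.

**Open Problems.** We do not determine the leading constant for fixed $\rho$. Also, our hard distributions have an unknown marginal on $\mathcal X$, whereas the instance of [10] has a uniform marginal. This is unavoidable for a quadratic bound [15]. It would be interesting to find the analogue of Theorem 1.2 for known marginals.

### 1.2 Further Related Work

Earlier learners for finite classes appear in [2, 5]. Hopkins et al. [7] connected replicability to isoperimetry, and our argument for small $\rho$ follows that viewpoint. Comparing two targets through a common sample is central to [10, 15]. Our instance resembles those used for private selection [13]. We analyze it using Witsenhausen's tensorization of maximal correlation [14]. Exponentially small agreement probabilities were studied for common randomness in [4].

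Our learners use correlated sampling, as in [5, 9]. Zhang [15] also analyzes the sampled distribution by deleting one example at a time. Majorities of three are known to improve ordinary PAC learners [1]. Our use of partitions is modeled on weak regularity [6] and on reducing correlations by conditioning [12].

### 1.3 Notation

Logarithms are natural, and $\alpha=\arcsin\sqrt\varepsilon$. We identify a sample with its empirical distribution. For an example $z=(x,y)$, let $e(h,z)=\mathbf 1[h(x)\ne y]$. We write $Q_C$ for a distribution $Q$ conditioned on a set $C$, and $u_+=\max\{u,0\}$.

## 2 Technical Overview

### 2.1 Lower Bound

Each coordinate of an example will be an independent noisy copy of its label. The correlation of coordinate $i$ with the label is a random number $\theta_i\in[-1,1]$.

**Step 1.** We draw the $\theta_i$ independently from a symmetric distribution. Replacing $\theta$ by $-\theta$ reverses the label. Hence any fixed classifier beats random guessing for at most half of the $\theta$.

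**Step 2.** We arrange the possible values of $|\theta_i|$ in levels, each much rarer than the previous one. There are enough coordinates that one of them reaches $\theta_i=1$, so the distribution is realizable. Adjacent levels are hard to distinguish. A coordinate that appears to be at some level is therefore most likely a lucky coordinate from a lower level.

**Step 3.** This gives an eigenvalue bound for one coordinate, which passes to all $m$ coordinates without loss. It says that the probability of any frequent output barely depends on $\theta$. By Step 1, a frequent output is then inaccurate about half of the time. For small $\rho$, we replace the eigenvalue bound by an isoperimetric inequality.

### 2.2 Upper Bound

Each learner forms a distribution $P_S$ and samples from it using the shared seed. Agreement is governed by the overlap $\sum_h\sqrt{P_S(h)P_{S'}(h)}$. We bound the overlap by comparing both runs to a run on the pooled sample $(S,S')$.

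The proper learner weights each hypothesis by a function of its empirical error. The improper learner exploits a tradeoff. If likely hypotheses err on the same examples, sampling noise affects them equally and cancels on normalization. If they err on different examples, a majority of three improves their accuracy. A suitable convex loss balances the two effects exactly.

## 3 Proof of the Lower Bound

For $\theta\in[-1,1]^m$, define $\nu_\theta$ as follows. Draw a uniform label $y$ and independent signs $\xi_i$ with $\mathbb E\xi_i=\theta_i$, and output $(y\xi,y)$. For $a\in(0,1]$, let $\mathcal D_\theta$ output an *active* example from $\nu_\theta$ with probability $a$, and $((1,\dots,1),1)$ otherwise. If some $\theta_i=1$, then $\mathcal D_\theta$ is realizable. For every classifier $f$,
$$\mathrm{er}_{\nu_\theta}(f)+\mathrm{er}_{\nu_{-\theta}}(f)=1,\qquad \mathrm{er}_{\mathcal D_\theta}(f)\ge a\,\mathrm{er}_{\nu_\theta}(f).\tag{2}$$

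Let $\mathcal A$ be an $(\varepsilon,\delta,\rho)$-learner, extended arbitrarily to unrealizable samples. For a fixed seed $r$, put
$$p_f(\theta)=\Pr_{S\sim\mathcal D_\theta^n}[\mathcal A(S;r)=f].$$
Two runs with this seed agree with probability $\sum_fp_f(\theta)^2$. For $s>0$, let
$$K(s)=\left\lfloor\frac{\log m-\log(2s+10)}{2s+12}\right\rfloor.$$
We prove the following two lemmas under the hypotheses of Theorem 1.2.

**Lemma 3.1.** Let $s=\log\frac1{1-\rho}$ and suppose $K=K(s)\ge1$. Then $n\ge2sK^2/(\pi^2\varepsilon)$. If $\mathcal A$ is proper, then $n\ge sK^2/(4\alpha^2)$.

**Lemma 3.2.** If $\rho\le1/2$, then $n=\Omega(\log^2m/(\varepsilon\rho^2))$.

In the regime of Theorem 1.4, taking $m=M$ gives $K=(1+o(1))\log M/(2s)$. So Lemma 3.1 implies both lower bounds in that theorem.

*Proof of Theorem 1.2.* Put mass $\varepsilon'\in(\varepsilon,1/2)$ on a point $x$ with $x_1\ne x_2$, and the rest on $(1,\dots,1)$. The sample misses $x$ with probability at least $e^{-2\varepsilon'n}$. For one of the targets $h_1,h_2$, the learner then fails with probability at least $1/2$. Letting $\varepsilon'\downarrow\varepsilon$ and using $\delta\le1/3$ gives $n=\Omega(\log(1/\delta)/\varepsilon)$.

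If $\rho\le1/2$, Lemma 3.2 supplies the remaining terms. Otherwise $s=\log\frac1{1-\rho}>\log2$ and $\log\frac1{1-\rho^2}=\Theta(s)$. If $s\le(\log m)/10$, then $K(s)\ge\log m/(80s)$, and Lemma 3.1 supplies the remaining terms. If $s>(\log m)/10$, then $\log(1/\delta)\ge s$ dominates them up to a constant. ∎

### 3.1 The Spectral Argument

Fix $s>0$ with $K=K(s)\ge1$, and put $\tau=e^{-s}$ and $q=e^{-12}\tau^2$. Give each coordinate an independent level $j$ with probability $w_j\propto q^{|j|}$. A coordinate at level $j$ has correlation $\theta^{(j)}=\cos((K-j)\Delta)$. We use two versions of this prior:

- **Symmetric:** $j\in\{-K,\dots,K\}$ and $\Delta=\pi/(2K)$.
- **One-sided:** $j\in\{0,\dots,K\}$ and $0<\Delta\le\pi/(2K)$.

In both, $w_K\ge q^K/2$. By the choice of $K$,
$$\Pr[\mathcal D_\theta\text{ is not realizable}]\le e^{-mq^K/2}\le e^{-s-5}\le\tau/100.\tag{3}$$

**Lemma 3.3.** If $an\Delta^2\le s$, then $\sum_f\mathrm{Var}_\theta(p_f)\le\tau/50$ for every seed.

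*Proof.* Condition on the labels and on which examples are active. This information is independent of $\theta$. Suppose $k$ examples are active. The rest of the sample consists of $m$ independent columns of signs in $\{\pm1\}^k$. Let $P_j$ be the law of a column at level $j$, and let $\bar P=\sum_jw_jP_j$.

Consider the operator taking a function of a column to its conditional expectation given the level. Its squared singular values are the eigenvalues of the positive semidefinite matrix
$$B_{jj'}=\sqrt{w_jw_{j'}}\sum_\xi\frac{P_j(\xi)P_{j'}(\xi)}{\bar P(\xi)}.$$
The largest is $1$, corresponding to constant functions. If $|j|>|j'|$, then $\bar P\ge w_{j'}P_{j'}$ gives $B_{jj'}\le q^{(|j|-|j'|)/2}$. If $j\ge1$, then $\bar P\ge w_{j-1}P_{j-1}$ gives
$$B_{jj}\le q\left(1+\frac{(\theta^{(j)}-\theta^{(j-1)})^2}{1-(\theta^{(j-1)})^2}\right)^k\le q(1+\Delta^2)^k.$$
The last step uses $0\le\theta^{(j)}-\theta^{(j-1)}\le\Delta\sin((K-j+1)\Delta)$. In the symmetric version, the same bound holds for $B_{-j,-j}$, and hence for $B_{j,-j}$ by positive semidefiniteness.

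By interlacing, the second eigenvalue of $B$ is at most the top eigenvalue after deleting row and column $0$. Bounding that by the largest row sum gives
$$\Lambda_k=2q(1+\Delta^2)^k+8\sqrt q.$$
The operator for all $m$ columns is a tensor power, so its singular values are products of the original ones. Its squared norm on mean-zero functions is therefore also at most $\Lambda_k$.

Apply this to the indicators of the events $\mathcal A(S;r)=f$, whose variances sum to at most $1$. Removing the conditioning by convexity of variance,
$$\sum_f\mathrm{Var}(p_f)\le\mathbb E\Lambda_k=2q(1+a\Delta^2)^n+8\sqrt q\le(2e^{-12}+8e^{-6})\tau\le\tau/50.\qquad∎$$

*Proof of Lemma 3.1.* For a general learner, use the symmetric prior and any $a\in(2\varepsilon,1]$. By (2), every classifier has error above $\varepsilon$ with probability at least $1/2$ over $\theta$.

For a proper learner, use the one-sided prior with $a=1$ and $\Delta=2\arcsin(\sqrt{\varepsilon'})/K$, where $\varepsilon<\varepsilon'<1/2$. A coordinate at level $0$ has error $\varepsilon'$, and $w_0\ge1/2$. So again every possible output is inaccurate with probability at least $1/2$.

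Suppose that $an\Delta^2\le s$. For a fixed seed, write
$$\bar p_f=\mathbb Ep_f,\qquad v_f=\mathrm{Var}(p_f),\qquad \delta_f=\mathbb E\big[p_f\mathbf 1[\mathrm{er}_{\mathcal D_\theta}(f)>\varepsilon]\big].$$
The covariance of $p_f$ with an indicator is at most $\sqrt{v_f}/2$ in absolute value. Thus $\bar p_f\le2\delta_f+\sqrt{v_f}$, which implies $\bar p_f^2\le2\delta_f+\bar p_f^2/5+5v_f/4$. Consequently,
$$\mathbb Ep_f^2=\bar p_f^2+v_f\le\tfrac52\delta_f+3v_f.$$
Sum over $f$ and average over the seed. Since $\tau=1-\rho$, inequality (3) and Lemma 3.3 give
$$0.99\tau\le\tfrac52\left(\tfrac\tau3+\tfrac\tau{100}\right)+\tfrac{3\tau}{50}<0.92\tau,$$
a contradiction. Hence $n>s/(a\Delta^2)$. Now let $a\downarrow2\varepsilon$ in the general case and $\varepsilon'\downarrow\varepsilon$ in the proper case. ∎

### 3.2 The Isoperimetric Argument

We use a theorem of Bobkov and Houdré [3]. If $t_1,\dots,t_m$ are independent with density $e^{-|t|}/2$, then every bounded Lipschitz function $u$ satisfies
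$$\mathbb E|u-\mathbb Eu|\le C_0\,\mathbb E\|\nabla u\|_2,\tag{4}$$
where $C_0$ is an absolute constant.

*Proof of Lemma 3.2.* Let $a=\min\{1,4\varepsilon\}$ and $T=\frac12\log m$. Draw $t$ as above. Set $\theta_i=\sin(\pi t_i/(2T))$ when $|t_i|\le T$, and $\theta_i=\mathrm{sign}(t_i)$ otherwise. Fix a seed and regard $p_f$ as a function of $t$.

We first bound its gradient. If $|t_i|>T$, then $\partial_ip_f=0$. If $|t_i|<T$, then $\partial_ip_f$ is the covariance of $\mathbf 1[\mathcal A(S;r)=f]$ with the score
$$\sum_{\text{active examples}}\frac{\theta_i'\,\xi_i}{1+\theta_i\xi_i},\qquad\theta_i'=\frac{d\theta_i}{dt_i}.$$
These scores have mean zero, are uncorrelated for distinct $i$, and have variance $an(\pi/\log m)^2$. Bessel's inequality gives $\|\nabla p_f\|_2\le\pi\sqrt{an}/(2\log m)$.

Define
$$\chi=\min\{1,(\max_it_i-T)_+\},\qquad u_f=\chi\cdot(3p_f^2-2p_f^3),\qquad b=\sum_fp_f(1-p_f).$$
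Here $b$ is the disagreement probability. The function $\chi$ is $1$-Lipschitz and is positive only when $\mathcal D_\theta$ is realizable. Outside an event of probability $\beta\le e^{-\sqrt m/6}$, it is locally equal to $1$.

The polynomial $3p^2-2p^3$ has derivative $6p(1-p)$ and differs from $p$ by at most $p(1-p)$. In particular, $\sum_f(3p_f^2-2p_f^3)\le2$. Averaging over $t$ and the seed, and using $\mathbb E[\chi b]\le\rho$, we get
$$\mathbb E\sum_f\|\nabla u_f\|_2\le\frac{3\pi\rho\sqrt{an}}{\log m}+2\beta.$$

Next let $g_f=\mathrm{sign}(1/2-\mathrm{er}_{\nu_\theta}(f))$. By (2), it has mean zero and equals $1$ whenever $f$ is accurate. Therefore
$$\mathbb E\sum_f|u_f-\mathbb E_tu_f|\ge\mathbb E\sum_fu_fg_f\ge\mathbb E\Big[\chi\Big(\sum_fp_fg_f-b\Big)\Big]\ge(1-\beta)(1-2\delta-\rho).$$
Our assumptions give $1-2\delta-\rho\ge1/6$. For large $m$, inequality (4) now yields $\rho\sqrt{an}=\Omega(\log m)$. ∎

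## 4 Proof of the Upper Bounds

To sample from a distribution $P$ on a finite set, we let the seed contain independent unit exponentials $E_h$ and select the $h$ minimizing $E_h/P(h)$. The following lemma is proved in Appendix A.

**Lemma 4.1.** Let $P,P'$ be i.i.d. random distributions, independent of the exponentials. Let $G$ be a fixed set and $u\ge0$. If
$$\mathbb E\sum_{h\in G}\sqrt{P(h)P'(h)}\ge2(5+u)e^{-u},$$
then $P$ and $P'$ select the same element of $G$ with probability at least $e^{-u}$.

Throughout this section, $|\mathcal H|\le e^d$ and $s=\log\frac1{1-\rho}$. We write $T=(S,S')$ for the pooled sample, and use the bound $\sum_{j=n}^{2n-1}j^{-2}\le1/(2(n-1))$.

### 4.1 The Proper Learner

Fix $\eta\in(0,1/4]$ and put $b=\eta\varepsilon$. Let $v(x)=x(1-x)$ for $x\le1/2$, and $v(x)=1/4$ otherwise. Define
$$\kappa=\frac{d+s+1}{2\alpha(1-\sqrt\eta)},\qquad U(x)=\kappa\int_0^x\frac{dy}{\sqrt{v(y+b)}},\qquad W=e^{-U}.$$
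The learner samples $h$ from $P_S(h)=W(\mathrm{er}_S(h))/Z_S$, where $Z_S$ is the normalizing constant. It returns $h$ if $\mathrm{er}_S(h)\le(1-\eta)\varepsilon$. Otherwise it rejects $h$ and returns a consistent hypothesis.

**Correctness.** A Chernoff bound and a union bound show that the failure probability is at most $\delta$ if
$$n\ge2\log(2|\mathcal H|/\delta)/(\eta^2\varepsilon).\tag{5}$$
This condition also gives $n\ge1/b$.

**Replicability.** We have $Z_S\ge1$. By convexity of arcsine,
$$U((1-\eta)\varepsilon)=2\kappa(\alpha-\arcsin\sqrt{\eta\varepsilon})\ge d+s+1.$$
Hence each run rejects with probability at most $e^{-s-1}$.

Since $U$ is concave, $\sum_h\sqrt{P_S(h)P_{S'}(h)}\ge Z_T/\sqrt{Z_SZ_{S'}}$. By Jensen's inequality, the expected overlap is at least $\exp(\mathbb E\log Z_T-\mathbb E\log Z_S)$.

To compare these expectations, take a sample of size $j+1>n$ and delete a uniformly random example. An empirical error $x$ changes by at most $1/n$. The change has mean zero and variance $x(1-x)/j^2$. For $y\in[0,1]$ with $|y-x|\le1/n$, we have $v(y+b)\ge\max\{x(1-x),b/2\}$. Using $W''=W(U'^2-U'')$ and $0\le v'\le1$, we obtain
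$$x(1-x)W''(y)\le\Gamma\,W(x),\qquad\Gamma=\left(\kappa^2+\frac\kappa{\sqrt b}\right)\exp\left(\frac{2\kappa}{n\sqrt b}\right).$$
By Taylor's theorem, deletion multiplies $Z$ by at most $1+\Gamma/(2j^2)$ in expectation. Taking logarithms and summing over $j$ gives $\mathbb E\log Z_S-\mathbb E\log Z_T\le\Gamma/(4(n-1))$.

Apply Lemma 4.1 with $u=s-1$ and subtract the two rejection probabilities. The learner is $\rho$-replicable whenever (5) holds and
$$\frac\Gamma{4(n-1)}\le s-1-\log(2s+8).\tag{6}$$

*Proof of Theorem 1.3.* Take $d=\log|\mathcal H|$. If $s<10$, then $\log\frac1{1-\rho^2}=\Theta(\rho^2)$, and (1) suffices. If $s>d$, return the first consistent hypothesis. Two runs then agree with probability at least $1/|\mathcal H|\ge e^{-s}$.

If $10\le s\le d$, use the learner above with $\eta=1/4$ and $n=C(d^2/s+\log(|\mathcal H|/\delta))/\varepsilon$. Then $\Gamma=O(d^2/\varepsilon)$, and the right side of (6) is at least $s/2$. So (5) and (6) hold for a large constant $C$. ∎

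For the proper part of Theorem 1.4, take $d=\log M$, f, and $n=\lceil(1+\eta)\kappa^2/(4s)\rceil$ for fixed $\eta$. Then $d=o(n)$, $\log(1/\delta)=o(n)$ and $\Gamma=(1+o(1))\kappa^2$. Thus (5) and (6) eventually hold. Letting $\eta\downarrow0$ gives the claimed bound on $N_{\rm prop}$.

### 4.2 The Improper Learner

We now work in the regime of Theorem 1.4, with $d=\log M$. All $o(\cdot)$ terms are uniform over classes and realizable distributions.

Fix $0<R<\pi\sqrt{\varepsilon/2}$. Take $\eta\in(0,1/3)$ so small that $\varepsilon_1=2(R+\eta)^2/\pi^2<\varepsilon$, and fix $\varepsilon_1<\varepsilon_2<\varepsilon_3<\varepsilon$. Set
$$\kappa=d/R,\qquad n=\left\lceil(1+\eta)^4\kappa^2/(4s)\right\rceil.$$
We show that $n$ examples eventually suffice. Letting $R\uparrow\pi\sqrt{\varepsilon/2}$ and $\eta\downarrow0$ then completes Theorem 1.4. A further constant $\zeta>0$ will be chosen sufficiently small. The constants in $O(\zeta)$ and $O(\sqrt\zeta)$ do not depend on it.

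We use the loss
$$L(p)=\begin{cases}4(\arcsin\sqrt p)^2,&0\le p\le1/2,\\(\pi/2+2p-1)^2,&1/2\le p\le1.\end{cases}$$
It is continuously differentiable and satisfies
$$4p\le L\le7,\qquad0\le L'\le11,\qquad p(1-p)L'^2\le4L,\qquad L(p)-p^2\text{ is convex}.\tag{7}$$
These follow by differentiation and from the series $4(\arcsin\sqrt p)^2=4p+\frac43p^2+\cdots$, whose coefficients are positive.

For a distribution $Q$ on $\mathcal H$, let $p_Q(z)=\mathbb E_{h\sim Q}\,e(h,z)$. Let $J(Q)\in[0,d]$ be its KL divergence from the uniform distribution. For a distribution $\mu$ on examples and a partition $\mathcal P$ of $\mathcal H$, define
$$L_\mu(Q)=\mathbb E_{z\sim\mu}L(p_Q(z)),\qquad L_\mu(Q\mid\mathcal P)=\sum_{C\in\mathcal P}Q(C)L_\mu(Q_C),\qquad L^{(k)}_\mu(Q)=\max_{|\mathcal P|\le k}L_\mu(Q\mid\mathcal P).$$
Let $\mathrm{Ent}(Q,\mathcal P)$ be the entropy of the cell probabilities. Given $k$ and $\lambda\ge0$, let $Q^\lambda_S$ minimize
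$$F_S(Q)=J(Q)+\max_{|\mathcal P|\le k^2}\left[\lambda L_S(Q\mid\mathcal P)-\sqrt d\,\mathrm{Ent}(Q,\mathcal P)\right].$$
Each term $Q(C)L_S(Q_C)$ is a perspective of a convex function, so $F_S$ is strictly convex. The partitions will make the error of the output concentrate. The entropy term will keep the cell probabilities stable.

The seed makes the following independent uniform choices:

- $k$ among the first $\lceil19/\zeta^2\rceil$ terms of the sequence $2,4,16,\dots$ of repeated squares;
- $\lambda_1,\lambda_2$ among the multiples of $\zeta\kappa$ in $[0,\kappa/\eta]$;
- one of the two rules $h_1$ and $\mathrm{Maj}(h_1,h_2,h_3)$.

The learner samples a triple $(h_1,h_2,h_3)$ from $P_S=Q^{\lambda_1}_S\otimes Q^{\lambda_2}_S\otimes Q^{\lambda_2}_S$ and applies the chosen rule. It returns the result if its empirical error is at most $\varepsilon_3$. Otherwise it returns a consistent hypothesis.

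**Correctness.** There are at most $2M^3$ candidates, and $d=o(n)$. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ all candidates of error above $\varepsilon$ fail the test, and all candidates of error at most $\varepsilon_2$ pass it. Since $\log(1/\delta)=o(n)$, the failure probability is eventually at most $\delta$.

**Replicability.** Fix $\mathcal D$. Let $G$ be the set of triples for which at least one rule has error at most $\varepsilon_2$.

**Lemma 4.2.** If $\zeta$ is small enough and $M$ is large enough, then some choice of $(k,\lambda_1,\lambda_2)$ satisfies
$$\mathbb E\,\mathrm{KL}(P_T\|P_S)\le s/(1+\eta)^3\qquad\text{and}\qquad\mathbb EP_T(G)\ge1-O(\sqrt\zeta).$$

We first finish the proof assuming this lemma. Let $Y=\frac12(\mathrm{KL}(P_T\|P_S)+\mathrm{KL}(P_T\|P_{S'}))$. For small $\zeta$, Markov's inequality shows that with probability at least $\eta/2$, both $Y\le s/(1+\eta)^2$ and $P_T(G)\ge1/(1+\eta)$.

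Any distributions $Q,P$ satisfy $Q(G)\,\mathrm{KL}(Q_G\|P)\le\mathrm{KL}(Q\|P)+\log2$. So on this event, Jensen's inequality under $(P_T)_G$ gives
$$\sum_G\sqrt{P_SP_{S'}}\ge e^{-(1+\eta)(Y+\log2)}\ge\tfrac14e^{-s/(1+\eta)}.$$
By Lemma 4.1, for large $s$ the two runs select the same triple in $G$ with probability at least $e^{-s/(1+\eta/2)}$. The seed picks the right parameters and rule with constant probability. Hence the runs agree with probability at least
$$\Omega\big(e^{-s/(1+\eta/2)}\big)-e^{-\Omega(n)}\ge e^{-s}.$$

It remains to prove Lemma 4.2.

### 4.3 Stability of the Minimizer

We use the contraction inequality with an offset [11]. For a $c$-Lipschitz function $\varphi$, bounded functions $a_i,b$, and independent uniform signs $\sigma_i$, it states that
$$\mathbb E\sup_Q\Big[b(Q)+\sum_i\sigma_i\varphi(a_i(Q))\Big]\le\mathbb E\sup_Q\Big[b(Q)+c\sum_i\sigma_ia_i(Q)\Big].$$
Combine it with the identity $\sup_Q[\mathbb E_Qg-\mathrm{KL}(Q\|Q_0)]=\log\mathbb E_{Q_0}e^g$ and Hoeffding's lemma. For fixed $Q_0$, examples $z_1,\dots,z_j$ and $t>0$, we get
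$$\mathbb E\sup_Q\Big[\frac1j\sum_i\sigma_iL(p_Q(z_i))-t\,\mathrm{KL}(Q\|Q_0)\Big]\le\frac{61}{tj}.\tag{8}$$
Write $S_j\sim\mathcal D^j$. Symmetrization and (8), with uniform $Q_0$ and $t=(jd)^{-1/2}$, give for all $j\ge n$
$$\mathbb E\sup_Q|L_{S_j}(Q)-L_{\mathcal D}(Q)|=O(\sqrt{d/n})=o(1).\tag{9}$$

**Lemma 4.3.** For fixed $k$ and $\lambda=O(d)$,
$$\mathbb E\,\mathrm{KL}(Q^\lambda_T\|Q^\lambda_S)\le\frac{\lambda^2}n\max_{n<j\le2n}\mathbb EL^{(k^2)}_{\mathcal D}(Q^\lambda_{S_j})+o(s).$$

*Proof.* Write $F^*_S=\min F_S$. Since $F_S-J$ is convex and the Bregman divergence of $J$ is KL,
$$\mathrm{KL}(Q^\lambda_T\|Q^\lambda_S)\le F_S(Q^\lambda_T)-F_S^*.$$

Condition on the unordered pairs formed by the $i$th examples of $S$ and $S'$. This fixes $Q_0=Q^\lambda_T$. Every allowed partition satisfies $\sum_CQ_0(C)\,\mathrm{KL}((Q_0)_C\|Q_0)\le\log k^2$. Therefore
$$F_S(Q_0)-F_T(Q_0)\le\lambda\sup_Q\big[L_S(Q)-L_T(Q)-t\,\mathrm{KL}(Q\|Q_0)\big]+\lambda t\log k^2.$$
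The orders of the pairs are independent uniform signs. Apply (8) separately to the two members of each pair, with $t=n^{-1/2}$. This bounds the expectation by $O_k(\lambda/\sqrt n)=o(s)$. It remains to bound $\mathbb EF_T^*-\mathbb EF_S^*$.

Fix a sample $V=(z_1,\dots,z_{j+1})$ with $j\ge n$, and put $Q=Q^\lambda_V$. By the minimax theorem, we can replace the maximum in $F_V$ by an average over a random partition $\mathcal P$, preserving the minimum and the minimizer. Call the new objective $\widetilde F$. Its minimizer $Q$ has full support, because $J$ has derivative $-\infty$ at the boundary.

Let $G_i(\cdot)=\mathbb E_{\mathcal P}L_{z_i}(\,\cdot\mid\mathcal P)$, and let a bar denote an average over $i$. For the sample $V_{-i}$ with $z_i$ deleted,
$$F_{V_{-i}}\ge\widetilde F_i:=\widetilde F+\tfrac\lambda j(\bar G-G_i).$$
The values $\widetilde F_i(Q)$ average to $F_V^*$.

For $h$ in the cell $C\in\mathcal P$, abbreviate $p=p_{Q_C}(z_i)$. The gradient of $G_i$ at $Q$ is $A_i+B_i$, where
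$$A_i(h)=\mathbb E_{\mathcal P}L(p),\qquad B_i(h)=\mathbb E_{\mathcal P}\big[L'(p)(e(h,z_i)-p)\big].$$
By (7) and Jensen's inequality, $|B_i|\le11$, $\mathbb E_QB_i=0$ and $\mathbb E_QB_i^2\le4G_i(Q)$.

For any $Q'$, let $t_{\mathcal P}$ be the total variation distance between the cell probabilities of $Q'$ and $Q$. First-order optimality for $\widetilde F$, convexity of the $G_i$, and Pinsker's inequality give
$$\widetilde F_i(Q)-\widetilde F_i(Q')\le\tfrac\lambda j\langle Q'-Q,\,A_i-\bar A+B_i-\bar B\rangle-\mathrm{KL}(Q'\|Q)-2\sqrt d\,\mathbb E_{\mathcal P}t_{\mathcal P}^2.$$
For each $\mathcal P$, the function $L(p)$ is constant on cells. So the $A$ terms and the last term together contribute at most
$$\max_t\big[14\lambda t/j-2\sqrt d\,t^2\big]=o(\lambda^2/j^2).$$
The $B$ terms and the KL term together contribute at most
$$\log\mathbb E_Qe^{\lambda(B_i-\bar B)/j}\le(1+o(1))\frac{\lambda^2}{2j^2}\mathbb E_Q(B_i-\bar B)^2,$$
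because $\lambda/j=o(1)$. Averaging over $i$ yields
$$F_V^*-\frac1{j+1}\sum_iF^*_{V_{-i}}\le\frac{2\lambda^2}{j^2}\left(L^{(k^2)}_V(Q)+o(1)\right).$$
Take expectations, apply (9), and sum over $n\le j<2n$. Since $\lambda^2/n=O(s)$, the lemma follows. ∎

### 4.4 Choosing the Parameters

From now on, losses without a subscript refer to $\mathcal D$. Let $\mathrm{maj}(p_1,p_2,p_3)$ be the probability that at least two of three independent events with these probabilities occur. The next inequality, proved in Appendix A, is the source of the constant $2\pi^2$.

**Lemma 4.4.** Let $\beta=8/\pi-2$ and $\omega=\pi/2-1$. For all $p_1,p_2,p_3\in[0,1]$,
$$(1-\beta)p_1+\beta\,\mathrm{maj}(p_1,p_2,p_3)\le\frac2{\pi^2}\left(\omega L(p_1)+(1-\omega)\frac{L(p_2)+L(p_3)}2\right).$$

*Proof of Lemma 4.2.* The proof has four parts.

**Part 1: choosing $k$.** For $\sigma\in[0,1]$, define
$$\ell_k(Q)=\sqrt{L^{(k)}(Q)+\eta^2}\in[\eta,3],\qquad\Psi_k(\sigma)=\min_Q\big[J(Q)/\kappa+\sigma\ell_k(Q)\big].$$
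The function $\Psi_k$ is concave, has slopes in $[0,3]$, and is nondecreasing in $k$. We have $\Psi_k(0)=0$. The point mass at $h^\star$ gives $\Psi_k(1)\le R+\eta<3$.

If $\Psi_{k^2}-\Psi_k$ exceeds $\zeta$ somewhere, its integral is at least $\zeta^2/6$. So some $k$ available to the seed satisfies $\Psi_{k^2}-\Psi_k\le\zeta$ everywhere. Fix this $k$.

Let $\ell(\sigma)$ be the value of $\ell_{k^2}$ at a minimizer for $\Psi_{k^2}(\sigma)$. This is a supergradient of $\Psi_{k^2}$. Hence $\ell$ is nonincreasing and $\int_0^1\ell\le R+\eta$.

**Part 2: choosing two slopes.** Let $w=1-1/\sqrt3$. For $u\in[0,1]$, put $\sigma_1=1-wu$ and $\sigma_2=(1-w)u$. By convexity, $\sigma_1^2+2\sigma_2^2\le1$.

The average over $u$ of $w\ell(\sigma_1)+(1-w)\ell(\sigma_2)$ equals $\int_0^1\ell$. Choose $u$ for which this expression is at most $R+\eta$. Since $\ell(\sigma_1)\le\ell(\sigma_2)$, there is $x\in[0,1]$ with
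$$\ell(\sigma_1)=(1-x)(R+\eta),\qquad\ell(\sigma_2)\le(1+0.74x)(R+\eta).$$
If $x\ge1/2$, then $\ell(\sigma_1)^2/4\le\varepsilon_1$. If $x\le1/2$, then
$$\omega(1-x)^2+(1-\omega)(1+0.74x)^2\le1-0.5x+0.81x^2\le1.$$
In both cases,
$$\min\left\{\frac{\ell(\sigma_1)^2}4,\ \frac2{\pi^2}\big(\omega\ell(\sigma_1)^2+(1-\omega)\ell(\sigma_2)^2\big)\right\}\le\varepsilon_1.\tag{10}$$
Replace $\sigma_2$ by $\max\{\sigma_2,\eta\}$. This preserves (10) and leaves $\sigma_1^2+2\sigma_2^2\le1+2\eta^2$. Choose $\lambda_i$ within $\zeta\kappa$ of $\sigma_i\kappa/(2\ell(\sigma_i))$.

**Part 3: the empirical minimizers.** Fix $i\in\{1,2\}$. Abbreviate $\sigma=\sigma_i$, $\ell=\ell(\sigma)$ and $\Psi=\Psi_{k^2}(\sigma)$. For $r\in\{k,k^2\}$, let
$$E_r(Q)=\frac{J(Q)}\kappa+\frac\sigma{2\ell}\big(L^{(r)}(Q)+\eta^2+\ell^2\big).$$
Completing the square shows that $\min E_{k^2}=\Psi$ and that
$$E_r(Q)\ge\Psi-\zeta+\frac\sigma{2\ell}(\ell_r(Q)-\ell)^2.\tag{11}$$
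The coefficient $\sigma/(2\ell)$ lies in $[\eta/6,1/(2\eta)]$.

Let $Q=Q^{\lambda_i}_{S_j}$ with $n\le j\le2n$. By (9), the functions $F_{S_j}/\kappa$ and $E_{k^2}$ differ by a constant, up to a uniform error of expectation $O(\zeta)+o(1)$. Thus $\mathbb EE_{k^2}(Q)\le\Psi+O(\zeta)$ for large $M$. By (11), $\mathbb EL^{(k^2)}(Q)\le\ell^2+O(\sqrt\zeta)$. Applying Lemma 4.3 to the three factors of $P_S$ gives
$$\mathbb E\,\mathrm{KL}(P_T\|P_S)\le\frac{\kappa^2}{4n}\big(1+2\eta^2+O(\sqrt\zeta)\big)+o(s)\le\frac s{(1+\eta)^3}.$$
This is the first claim.

Now take $Q=Q^{\lambda_i}_T$. Choose a partition attaining $L^{(k)}(Q)$, and draw a cell $C$ with probability $Q(C)$. Refining each cell into $k$ parts gives at most $k^2$ parts, so
$$\mathbb E_CL^{(k)}(Q_C)\le L^{(k^2)}(Q),\qquad\mathbb E_CL(Q_C)=L^{(k)}(Q),\qquad\mathbb E_CJ(Q_C)\le J(Q)+\log k.$$
It follows that $\mathbb EE_k(Q_C)\le\Psi+O(\zeta)$. By (11), $\mathbb E(\ell_k(Q_C)-\ell)^2=O(\zeta)$. Inequality (11) also gives $\mathbb E[E_{k^2}(Q)-E_k(Q)]=O(\zeta)$. Together these imply
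$$\mathbb E(L(Q_C)-\ell^2)_+=O(\sqrt\zeta),\qquad\mathbb E\big[L^{(k)}(Q_C)-L(Q_C)\big]=O(\zeta).\tag{12}$$

**Part 4: the error of a triple.** Take any distribution $Q$ on $\mathcal H$ and any function $g$ on examples with $|g|\le1$. Put $X(h)=\mathbb E_z[g(z)(e(h,z)-p_Q(z))]$, and split $\mathcal H$ into two cells by the sign of $X$. Cauchy–Schwarz and convexity of $L(p)-p^2$ give
$$(\mathbb E_Q|X|)^2\le\sum_CQ(C)\,\mathbb E_z(p_{Q_C}-p_Q)^2\le L^{(k)}(Q)-L(Q).\tag{13}$$

Draw a triple from $P_T$ by first drawing three independent cells as in Part 3, and then one hypothesis from each. Let $p_1,p_2,p_3$ be the pointwise error probabilities of these cells.

The function $\mathrm{maj}$ is affine in each argument, with slopes in $[0,1]$. We can therefore replace $e(h_i,\cdot)$ by $p_i$ one argument at a time, using (13) at each step. By (12), the errors of the two rules differ from $\mathbb E_zp_1$ and $\mathbb E_z\mathrm{maj}(p_1,p_2,p_3)$ by $O(\sqrt\zeta)$ in expected absolute value.

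Finally apply $p_1\le L(p_1)/4$, Lemma 4.4, (10) and (12) to obtain
$$\mathbb E\Big(\min\big\{\mathrm{er}_{\mathcal D}(h_1),\ \mathrm{er}_{\mathcal D}(\mathrm{Maj}(h_1,h_2,h_3))\big\}-\varepsilon_1\Big)_+=O(\sqrt\zeta).$$
Since $\varepsilon_2>\varepsilon_1$, Markov's inequality gives the second claim. ∎

## A Deferred Proofs

*Proof of Proposition 1.5.* Suppose $\rho+\delta>1$. With probability $1-\rho$, decided by the seed, return a fixed classifier. Otherwise return a consistent hypothesis, using enough examples for failure probability $\delta-(1-\rho)$. This takes $O(\log M)$ examples.

Suppose $\rho+\delta<1$. The upper bound follows from (1). For the lower bound, take $m=M$ and let
$$a=\min\{1,4\varepsilon\},\qquad\gamma=1-2\varepsilon/a,\qquad\tau=e^{-s}=\min\{1-\rho-\delta,\gamma^2\}.$$
Use the symmetric prior of Section 3.1. On every realizable distribution, two runs return the same accurate classifier with probability at least $\tau$.

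In terms of Fourier coefficients,
$$\mathbb E_{\nu_\theta}[yf(x)]=\sum_{|I|\text{ odd}}\hat f(I)\prod_{i\in I}\theta_i.$$
The second moment of this expression over $\theta$ is at most $\mathbb E\theta_1^2\le3q$. By (2), accuracy requires the expression to be at least $\gamma$. So a fixed $f$ is accurate with probability at most $3q/\gamma^2$.

If $an\Delta^2\le s$, then (3), Lemma 3.3 and $p_f^2\le2(\mathbb Ep_f)^2+2(p_f-\mathbb Ep_f)^2$ give $0.99\tau\le6q/\gamma^2+\tau/25$. This is false, since $q/\gamma^2\le e^{-12}\tau$. Hence $n>s/(a\Delta^2)=\Omega(\log^2M)$. ∎

*Proof of Lemma 4.1.* If $P(h),P'(h)>0$, both distributions select $h$ with probability
$$\Big(\sum_g\max\Big\{\frac{P(g)}{P(h)},\frac{P'(g)}{P'(h)}\Big\}\Big)^{-1}\ge\tfrac12\min\{P(h),P'(h)\}.$$
Let $a_h=\mathbb EP(h)$ and $b_h=\mathbb E\min\{P(h),P'(h)\}=\int_0^\infty\Pr[P(h)>t]^2\,dt$, and discard all $h$ with $a_h=0$. It suffices to show that $b=\sum_{h\in G}b_h\ge2e^{-u}$.

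Split the integral $\mathbb E\sqrt{P(h)}=\int_0^\infty\Pr[P(h)>t]\,dt/(2\sqrt t)$ at $b_h$ and $a_h^2/b_h$. The first piece is at most $\sqrt{b_h}$, and the last is at most $\sqrt{b_h}/2$. By Cauchy–Schwarz, the middle piece is at most $\sqrt{(b_h/2)\log(a_h/b_h)}$. Squaring and using the log-sum inequality,
$$2(5+u)e^{-u}\le\sum_{h\in G}\big(\mathbb E\sqrt{P(h)}\big)^2\le\sum_{h\in G}b_h\Big(5+\log\frac{a_h}{b_h}\Big)\le b\Big(5+\log\frac1b\Big).$$
The last expression is increasing on $(0,2]$, so $b\ge2e^{-u}$. ∎

*Proof of Lemma 4.4.* Put $x_i=2p_i-1$, $c=1-\pi/4$ and
$$g(x)=\frac{L((1+x)/2)}\pi-\frac\pi4-x.$$
Since $\mathrm{maj}=\frac12+\frac14(x_1+x_2+x_3-x_1x_2x_3)$, the claim is equivalent to
$$(2-\beta)g(x_1)+\beta\big(g(x_2)+g(x_3)+x_1x_2x_3\big)\ge0.\tag{14}$$

We first show that $g(x)\ge cx^2$. For $x\ge0$ we have $g(x)=x^2/\pi$, so this is clear. For $x=-\sin t$ with $t\in[0,\pi/2]$, the difference equals $\sin t-t+t^2/\pi-c\sin^2t$. This function and its derivative vanish at both endpoints. Its second derivative is $4c\sin^2t-\sin t+2/\pi-2c$, which is positive at both endpoints and has at most two zeros. The function is thus convex and nonnegative on two end intervals, and concave between them. So it is nonnegative throughout.

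The left side of (14) is therefore at least $(2-\beta)g(x_1)+\beta|x_2x_3|(2c-|x_1|)$. This is affine in $|x_2x_3|\in[0,1]$ and nonnegative at $0$. It remains to check that
$$(2-\beta)g(x_1)+\beta(2c-|x_1|)\ge0.$$
For $x_1\ge0$ this is a quadratic with discriminant $\beta(\beta-8c(2-\beta)/\pi)<0$. For $x_1\le0$ it is equivalent to $(1-\beta)p_1\le\frac{2-\beta}{4\pi}L(p_1)$. That holds because $L(p_1)\ge4p_1$ and $1-\beta<0.46<(2-\beta)/\pi$. ∎
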